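# Continuous Smoothing of an Object Detector Needs Two Boxes per Object

Claude

*Autonomous unpublished manuscript*

## Abstract

Median smoothing turns a continuous regressor into a continuous, certifiably robust one. We determine how much of this guarantee survives when the output is an unordered set of boxes. Suppose that under noise a continuous detector returns exactly $k$ boxes, and usually places all of them within distance $\rho$ of the truth. We ask for a smoothed detector that returns $K$ boxes, varies continuously with the image, and is scored at tolerance $\tau$. For boxes with a fixed number $d\ge3$ of parameters and $1\ll\tau/\rho\ll k$, the best worst-case recall is

$$\min\{1,\ \max\{0,\ K/k-1\}\}+o(1).$$

Thus $k$ output boxes can be forced to miss almost every object, whereas $2k$ boxes find almost all of them. The impossibility result uses synthetic, crowded scenes and covers every continuous detector, including any learned continuous reduction to regression. It also covers discontinuous detectors whose certified displacement is everywhere $o(\rho)$. The matching construction uses exact medians.

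## 1 Introduction

Chiang et al. [1] certify an object detector by encoding its output as a vector, taking the median of each coordinate under Gaussian noise, and decoding. Their encoder sorts and bins the boxes, and they suggest that a better reduction might be learned. How good could such a reduction be?

For an ordered list of boxes, median smoothing has two properties. If most noisy predictions are within $\rho$ of the truth, then so is their median. And if the base model is continuous, then so is the smoothed model, so that the displacement an attacker can cause shrinks to zero with the attack budget. Any reduction with a continuous encoder and decoder, such as a pair of ordinary neural networks, inherits the second property.

In this paper, we show that for unordered boxes the second property can destroy the first. We construct a base detector that locates all $k$ objects with probability close to one on every scene of a data set. Nevertheless, each continuous detector with $k$ outputs misses almost all objects on one of these scenes, at any tolerance $o(k\rho)$. For example, with $k=8322$ and tolerance $10\rho$, it finds at most $130$. This holds even if the detector is retrained with full knowledge of the data.

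Spare outputs help at an exact asymptotic rate. The first $k$ boxes guarantee essentially nothing, and each of the next $k$ guarantees one more object. We attain this rate with two kinds of median smoothing, one for isolated objects and one for crowds.

## 2 Background

We recall work on smoothing structured outputs, and the topological ideas that we use.

**Smoothing beyond classification.** Median smoothing [1] builds on the Gaussian certificates of [2, 3]. Center smoothing [4] handles outputs in any metric space at a constant-factor loss, but does not promise a continuous output. Recent work sharpens regression certificates [5], treats multimodal predictions [6], and builds detectors from Lipschitz networks [7]. We know of no earlier bound on the recall that is compatible with continuity.

**Continuity of unordered outputs.** The elements of a set of vectors cannot be listed continuously, which is known as the responsibility problem [8, 9]. This does not rule out detectors that are continuous as set-valued maps, nor approximate ones.

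The closest positive result is Kovalev's Lipschitz retraction onto the space of unordered $k$-tuples, with constant $3k-2$ [10]. It belongs to the theory of Almgren's multivalued maps [11], from which we borrow the idea of merging nearby points. Kovalev's constant controls the worst-placed point. Recall instead counts how many points can be placed well when the others are given up.

**Obstructions at prime powers.** Our Lemma 1 reflects the classical mod $p$ cohomology of symmetric products [12]. We do not claim that phenomenon as new, although we give a direct proof of the form we need. Related obstructions appear in Guth's work on families of cycles [13] and in convex equipartitions [14, 15]. Our use of the divisibility of multinomial coefficients follows [15]. Turning an obstruction into a lower bound on jumps goes back at least to [16]; see also [17].

Our contributions are to trigger the obstruction with small jitter (Lemma 3), to make it apply to detectors that are only partly correct (Lemma 2), and to match the resulting bound.

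## 3 Continuous Detection Certificates

**Representation.** A box is a point of $\mathbb R^d$ with the maximum norm, and $d=4$ for ordinary bounding boxes. Let $X_k=X_k(\mathbb R^d)$ be the space of multisets of $k$ boxes. We write $A+B$ for the union of multisets, $b[q]$ for $b$ copies of $q$, and $\lambda\cdot A$ for the dilation of $A$ by $\lambda$.

The bottleneck distance $d_B(A,B)$ is the least $t$ for which some bijection between $A$ and $B$ moves no box farther than $t$. Continuity always refers to this metric. The number of true positives, $\mathrm{TP}_\tau(B,S)$, is the largest size of a matching between $B$ and $S$ with all pairs within distance $\tau$.

**Stable inputs.** Fix $\rho>0$ and let $G\sim N(0,\sigma^2I)$. Given a base detector $f:\mathbb R^D\to X_k$, call $S\in X_k$ a *center at $x$* if

$$\mathbb P[d_B(f(x+G),S)\le\rho]>\tfrac12 .$$

This probability is continuous in $x$, so the inputs that have a center form an open set $\mathcal U_f$. If the probability exceeds $\Phi(\epsilon/\sigma)$, where $\Phi$ is the standard Gaussian CDF, then $S$ remains a center at $x+\delta$ for all $\|\delta\|_2\le\epsilon$ [2, 3]. A recall guarantee relative to centers is therefore a certified recall.

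**Definition 1.** $\mathrm{Rec}(k,K,\tau/\rho)$ is the largest $\alpha$ with the following property. For every $D$ and every continuous $f:\mathbb R^D\to X_k$, some continuous $h:\mathcal U_f\to X_K$ satisfies $\mathrm{TP}_\tau(h(x),S)\ge\alpha k$ whenever $S$ is a center at $x$.

Any two centers are within $2\rho$ of each other. If continuity were dropped, returning an arbitrary center, in the spirit of [4], would give full recall with $K=k$ and $\tau=2\rho$.

**Theorem 1.** *Fix $d\ge3$. If $k\to\infty$, $\tau/\rho\to\infty$ and $\tau/\rho=o(k)$, then uniformly in $K$,*

$$\mathrm{Rec}(k,K,\tau/\rho)=\min\{1,\max\{0,K/k-1\}\}+o(1).$$

Here $K$ counts boxes before any confidence threshold. Discarding low-scoring boxes can hide false positives, but cannot raise recall. Imposing $x_1\le x_2$ and $y_1\le y_2$ on corner coordinates changes nothing: our hard instance is bounded and can be translated into that region, and sorting each output pair does not increase its distance to a valid box.

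**Continuity of medians.** Let $\varphi:\mathbb R^D\to\mathbb R$ be continuous, and let $m$ be a median of $\varphi(x+G)$. The range of $\varphi$ is an interval and $G$ has full support. Hence, for each $\gamma>0$, the events $\varphi(x+G)\le m-\gamma$ and $\varphi(x+G)\ge m+\gamma$ each have probability strictly below $1/2$. These inequalities persist near $x$, so the median is unique and continuous in $x$. We also use that a median lies in every interval of probability greater than $1/2$.

The next two sections prove the two halves of Theorem 1.

## 4 Limits of Continuous Smoothing

**Theorem 2.** *Let $d\ge3$, let $\rho,\tau,\sigma,\epsilon>0$ and $0<\eta<1/2$, and let $n$ be a prime power with $n+13\tau/\rho\le k<2n$. There are a compact set of scenes $\mathcal X\subset\mathbb R^D$ with $D=4n+1$, a ground truth $S:\mathcal X\to X_k$, and a Lipschitz detector $f:\mathbb R^D\to X_k$ with the following properties.*

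1. *For all $x\in\mathcal X$ and $\|\delta\|_2\le\epsilon$, we have $\mathbb P[d_B(f(x+\delta+G),S(x))\le\rho]\ge1-\eta$.*
2. *For every $K<2n$ and every continuous $h:\mathcal X\to X_K$, some scene $x$ has*
$$\mathrm{TP}_\tau(h(x),S(x))\le\max\{K,k\}-n.$$

When $\tau/\rho=o(k)$, the prime number theorem lets us take $n=(1-o(1))k$. This gives the upper bound in Theorem 1 for $K<2n$. For $K\ge2n$, it follows from $\mathrm{Rec}\le1$.

The proof has four ingredients.

**Forced collapse.** Let $M$ be the space of multisets of $n$ points on the Euclidean unit sphere in $\mathbb R^3$. Identifying a multiset with the binary form having those roots shows that $M$ is homeomorphic to $\mathbb{CP}^n$. Put $e=(1,0,0)$, and define

$$\iota:M\to X_K(\mathbb R^3),\qquad \iota(A)=A+(K-n)[e].$$

Let $\Omega\subset X_K(\mathbb R^3)$ consist of the multisets with fewer than $n$ points at the origin. Contracting a sphere forces a point through its center. Contracting $M$ forces $n$ points through the center at once; see Appendix A.

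**Lemma 1.** *If $n$ is a prime power and $n\le K<2n$, then $\iota$ is not null-homotopic in $\Omega$.*

**Partial agreement.** A detector with low recall may find different objects on different scenes, and place its other boxes anywhere. The next lemma shows that this does not let it escape the obstruction; see Appendix B.

**Lemma 2.** *Let $F,F':M\to X_K(\mathbb R^3)$ be continuous, and let $\tau>0$. Suppose that for every $A\in M$, we have $\mathrm{TP}_\tau(F'(A),F(A))\ge s$, and all points of $F(A)$ have maximum norm greater than $2\tau(5K)^{2n+1}$. Then $F$ and $F'$ are homotopic through multisets with at least $s$ nonzero points.*

**Sweeping the sphere.** By Lemma 1, no continuous contraction of $M$ stays on the sphere. There is, however, a contraction with small jumps. A ring of $b$ extra objects sweeps from one pole to the other, absorbing the other $n$ objects on its way. The jumps are of the order of the spacing of the ring, however large $n$ is; see Appendix C.

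Let $W$ be the cone obtained from $M\times[-1,\pi]$ by collapsing $M\times\{\pi\}$ to a point. Its *base* is $M\times\{-1\}$. Using Whitney's embedding of $M$ in $\mathbb R^{4n}$, we regard $W$ as a subset of $\mathbb R^{4n+1}$.

**Lemma 3.** *Let $k=n+b$ with $b\ge1$, and let $0<r\le R$. There is a map $S:W\to X_k(\mathbb R^3)$ such that:*

- *(a) all points of $S(w)$ have Euclidean norm in $[r,R]$;*
- *(b) $S(A,-1)=R\cdot(A+b[e])$, and the restriction of $S$ to $M\times[-1,0]$ is continuous;*
- *(c) for some $\gamma_0>0$, $\|w-w'\|_2\le\gamma_0$ implies $d_B(S(w),S(w'))\le6.5\,r/b$.*

**From scenes to a detector.** We enlarge $W$ until the noise and the attack are small in comparison; see Appendix C.

**Lemma 4.** *For this $S$ and any $\gamma,\sigma,\epsilon,\eta>0$, there are $\Lambda>0$ and a Lipschitz map $f:\mathbb R^{4n+1}\to X_k(\mathbb R^3)$ with the following property. For all $w\in W$ and $\|\delta\|_2\le\epsilon$, with probability at least $1-\eta$, we have $f(\Lambda w+\delta+G)=S(w')$ for some $w'$ with $\|w'-w\|_2\le\gamma$.*

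The first three lemmas combine as follows.

**Proposition 1.** *Let $n$ be a prime power, let $n<k\le K<2n$, and let $S$ be as in Lemma 3 with $R\ge4\tau(10n)^{2n+1}$. If $H:W\to X_K(\mathbb R^3)$ is continuous and $\mathrm{TP}_\tau(H(w),S(w))>K-n$ throughout the base, then some $H(w)$ has at least $n$ points at the origin.*

*Proof.* Suppose instead that $H(W)\subset\Omega$. Since $W$ is a cone, $F'(A)=H(A,-1)$ is null-homotopic in $\Omega$.

The multiset $F(A)=R\cdot\iota(A)$ contains $S(A,-1)$, and its points have maximum norm at least $R/\sqrt3>2\tau(5K)^{2n+1}$. Lemma 2 with $s=K-n+1$ shows that $F$ and $F'$ are homotopic in $\Omega$. Rescaling deforms $F$ to $\iota$ in $\Omega$, which contradicts Lemma 1. ∎

*Proof of Theorem 2.* Use Lemma 3 with $b=k-n$, $r=2\tau$ and $R=4\tau(10n)^{2n+1}$, and Lemma 4 with $\gamma=\gamma_0$. Let $\mathcal X=\Lambda W$, and give the scene $\Lambda w$ the ground truth $S(w)$. We regard $\mathbb R^3$ as the first three coordinates of $\mathbb R^d$. Property 1 holds because $6.5r/b=13\tau/b\le\rho$.

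For property 2 we may assume $K\ge k$, by adding constant boxes. Let $H(w)$ be the projection of $h(\Lambda w)$ to $\mathbb R^3$. Projection cannot decrease the number of true positives. By Proposition 1, either some scene of the base has at most $K-n$ true positives, or some $H(w)$ has $n$ points at the origin. In the latter case these $n$ boxes match nothing, since every true box has maximum norm at least $2\tau/\sqrt3>\tau$. ∎

**Narrow certificates.** Exact continuity is not essential. Say that $h$ has *displacement at most $j$* if every scene $x$ has a radius $\epsilon_x>0$ such that $d_B(h(x'),h(x))\le j$ for all scenes $x'$ within $\epsilon_x$ of $x$. Any detector that certifies at each scene that its boxes move by at most $j$, for however small an attack, has this property.

**Corollary 1.** *Let $n$ be a prime power with $n+13(\tau+6nj)/\rho\le k<2n$, and take the instance of Theorem 2 for tolerance $\tau+6nj$. Then property 2 holds at tolerance $\tau$ for every $h$ with displacement at most $j$, continuous or not.*

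*Proof.* Kovalev [10, Theorem 1.1] proves that every metric space containing $X_K$ retracts onto it by a $(3K-2)$-Lipschitz map. Embed $X_K$ isometrically in $\ell_\infty$, and let $P$ be such a retraction.

Cover $\mathcal X$ by finitely many open balls with centers $x_i$ and radii $\epsilon_{x_i}$, and take a subordinate partition of unity $(\phi_i)$. The point $\sum_i\phi_i(x)h(x_i)\in\ell_\infty$ is within $j$ of $h(x)$. Its image $h'(x)$ under $P$ is continuous in $x$ and within $6nj$ of $h(x)$. Hence $\mathrm{TP}_\tau(h,S)\le\mathrm{TP}_{\tau+6nj}(h',S)$, and Theorem 2 applies to $h'$. ∎

So the upper bound of Theorem 1 persists whenever $j=o(\rho)$. This range cannot be extended to $j=2\rho$, because returning an arbitrary center has displacement at most $2\rho$.

**Learned reductions and IoU.** The large radius $R$ serves to control detectors about which nothing is assumed. A reduction to regression decodes its own encodings, so for reductions we can use boxes of comparable sizes and the usual overlap threshold. In the next statement, boxes are axis-parallel rectangles of positive area. The proof is in Appendix D.

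**Corollary 2.** *Let $n$ be a prime power, let $n<k\le K<2n$, and let $0<\eta<1/2$. Let $\mathrm{enc}$ map multisets of $k$ boxes to $\mathbb R^m$, and let $\mathrm{dec}$ map $\mathbb R^m$ to multisets of $K$ boxes. Suppose both are continuous and $\mathrm{dec}(\mathrm{enc}(A))\supseteq A$ for all $A$. Then there are a continuous base detector $f$, an input $x$, and a ground truth of $k$ squares with sides between $0.2$ and $5$, such that:*

1. *with probability at least $1-\eta$, $f(x+G)$ matches all $k$ squares with IoU at least $1-C/(k-n)$, where $C$ is an absolute constant;*
2. *at least $n$ boxes of $\mathrm{dec}(\operatorname{med}\mathrm{enc}(f(x+G)))$ have IoU below $1/2$ with every true square.*

The median is coordinatewise, and the number $m$ of regression coordinates is arbitrary.

## 5 Implementing the Optimal Trade-off

**Theorem 3.** *For each $d\ge1$ there is a constant $C_d$ with the following property. For all $K\ge k$, all $\rho,\tau>0$ and every continuous $f:\mathbb R^D\to X_k$, some continuous $h:\mathcal U_f\to X_K$ satisfies*

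$$\mathrm{TP}_\tau(h(x),S)\ge\min\{k,K-k\}-C_d\,k\rho/\tau$$

*whenever $S$ is a center at $x$. If $\tau\ge8k\rho$, it finds all $k$ objects.*

This completes Theorem 1. For $K=k$, Theorems 2 and 3 also show that the tolerance needed for any fixed positive recall is $\Theta(k\rho)$ when $d\ge3$.

We may assume $\tau\ge8\rho$, since otherwise the bound is vacuous for $C_d\ge8$. Set

$$L=\lfloor\tau/(8\rho)\rfloor,\qquad J=K-k,\qquad N=2\cdot9^dk/L,\qquad Y=f(x+G).$$

The output is the union of two channels.

**Sparse channel ($k$ boxes).** This channel merges nearby boxes, which is accurate for groups of at most $L$ objects.

1. Compute the median distance field $g_x(q)=\operatorname{med}\operatorname{dist}(q,Y)$.
2. For each connected component $C$ of $\{g_x\le2\rho\}$ and each $t\ge2\rho$, let $C^t$ be the component of $\{g_x\le t\}$ containing $C$. Write $\min C^t$ for its coordinatewise minimum.
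3. For each $C$, output $\operatorname{med}|Y\cap C|$ copies of the box $\frac1\rho\int_{2\rho}^{3\rho}\min C^t\,dt$.

**Dense channel ($J$ boxes).** This channel is a soft form of the location binning of [1]. It wastes a bounded number of boxes per bin, so we switch it on only in crowds. If $J\le N$, put all $J$ boxes at the origin. Otherwise proceed as follows.

1. For $v\in\tau\mathbb Z^d$, let $\phi_v(q)=\prod_i\max\{0,1-|q_i-v_i|/\tau\}$. Let $\psi_v:\mathbb R^d\to[0,1]$ be continuous, equal to $1$ within $3\tau$ of $v$ and to $0$ beyond $4\tau$.
2. Compute $a_v=\operatorname{med}\sum_{q\in Y}\phi_v(q)$ and $c_v=\operatorname{med}\sum_{q\in Y}\psi_v(q)$.
3. Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $0$ up to $L/2$ and to $1$ from $L$ on. Set
$$y_v=\lambda\,\chi(c_v)a_v,\qquad \lambda=\frac{J-N}{\max\{J-N,\ \sum_v\chi(c_v)a_v\}}.$$
4. Output $\lfloor y_v\rfloor$ boxes at $v$. If $y_v$ is not an integer, also output one box at $(y_v-\lfloor y_v\rfloor)\,v$. Put all unused boxes at the origin.

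Appendix E proves that this detector is well defined and continuous, and has the stated recall.

## 6 Conclusion and Future Work

For $d\ge3$ and $1\ll\tau/\rho\ll k$, continuity costs asymptotically one extra output box per object in the worst case. A learned reduction can avoid this cost only by keeping jumps comparable to the jitter of the base detector, or by exploiting assumptions on the scenes.

Our hard scenes contain heavily overlapping objects, so the results do not explain the certified precision measured on MS-COCO in [1]. We assume a fixed number of unlabeled objects, and we have not analyzed a Monte Carlo version of Section 5. For $d=1$, sorting and taking medians gives full recall with $K=k$. The case $d=2$ remains open.

## Broader Impact

These results identify a failure that more training or more noise samples cannot remove. Designers of certified perception systems for crowded scenes may need to provide spare outputs, or to accept certificates that do not shrink to zero. Our instances are synthetic and give no attack on a deployed system.

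## Appendix A: Proof of Lemma 1 – Forced Collapse

Let $n$ be a power of the prime $p$, and use singular cohomology with coefficients in $\mathbb F_p$. We construct a class in $H^{2n}(\Omega)$ whose pullback by $\iota$ is nonzero.

Write points of $\mathbb R^3$ as $(\zeta,z)\in\mathbb C\times\mathbb R$. We call $z$ the height, and $\{\zeta=0\}$ the axis. For $B=\{(\zeta_i,z_i)\}\in X_K(\mathbb R^3)$, let

$$c(B)=\prod_{i=1}^K(\zeta-\zeta_i)\ \bmod\ \zeta^n\ \in\ \mathbb C[\zeta]/(\zeta^n)\cong\mathbb C^n.$$

Then $Z=c^{-1}(0)$ consists of the multisets with at least $n$ points on the axis. For open $U$, write $H^j_Z(U)=H^j(U,U\setminus Z)$. Let $u$ be the pullback by $c$ of a generator of $H^{2n}(\mathbb C^n,\mathbb C^n\setminus0)$.

**Step 1: an open cover.** Sort the heights as $z_1\le\dots\le z_K$, and put $U_\pm=\{\pm z_n>0\}$. For $I\subset\{1,\dots,K-1\}$, let $U_I$ be the open set defined by two conditions:

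- $z_a<z_{a+1}$ for all $a\in I$;
- each of the blocks into which these gaps divide $B$ has fewer than $n$ points on the axis.

These sets cover $\Omega$. Indeed, given $B\in\Omega$, let $I$ contain all its strict gaps. If $B\notin U_I$, then $n$ points coincide on the axis. Their height is nonzero because $B\in\Omega$, and it equals $z_n$ because $K<2n$.

**Step 2: intersections have no low-degree classes.** Let $U$ be a nonempty intersection of sets of the cover. It is defined by certain strict gaps, possibly a sign for $z_n$, and an open condition on $(P_1,\dots,P_q)$. Here $P_l$ is the monic polynomial whose roots are the $\zeta$-coordinates of block $l$.

Choose one fixed height for each block, increasing with $l$ and of the required sign, and move all heights linearly to these values. This stays in $U$ and preserves $c$. Hence $(U,U\setminus Z)$ is homotopy equivalent to $(O,O\setminus Z')$, where $O$ is open in the coefficient space $\mathbb C^K$ and

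$$Z'=\bigcup_{i_1+\dots+i_q=n}\{\zeta^{i_l}\text{ divides }P_l\text{ for all }l\}.$$

This is a finite union of coordinate subspaces of complex codimension $n$. Their pairwise intersections are coordinate subspaces of larger codimension, and the rest of $Z'$ is a complex manifold. The Thom isomorphism and the exact sequence of a triple, with downward induction on codimension, give two facts:

- $H_Z^j(U)=0$ for $j<2n$;
- a class in $H^{2n}_Z(U)$ is determined by its values on small discs transverse to the manifold part of $Z'\cap O$, and these values are locally constant.

**Step 3: $u$ vanishes on each $U_I$.** By Step 2, it suffices to test a dense set of points of $Z'\cap O$. So take $P_l=\zeta^{i_l}R_l$ with $R_l(0)\ne0$ and $\sum_l i_l=n$. By the definition of $U_I$, every $i_l$ is less than $n$.

A transverse disc is given by $(Q_1R_1,\dots,Q_qR_q)$, with $Q_l$ monic of degree $i_l$ and near $\zeta^{i_l}$. On this disc,

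$$c=(Q_1\cdots Q_q-\zeta^n)\,R_1\cdots R_q\ \bmod\ \zeta^n.$$

Multiplication by $R_1\cdots R_q$ is a complex linear automorphism of $\mathbb C[\zeta]/(\zeta^n)$. The product map $(Q_l)\mapsto Q_1\cdots Q_q$ is proper and holomorphic, and $\zeta^n$ has a single preimage. Its local degree there is therefore the number of preimages of a polynomial with distinct roots, namely

$$\frac{n!}{i_1!\cdots i_q!}.$$

This is divisible by $p$, since $(y_1+\dots+y_q)^n\equiv y_1^n+\dots+y_q^n\pmod p$. Thus $u=0$ in $H_Z^{2n}(U_I)$.

**Step 4: gluing.** Suppose all intersections of finitely many open sets $V_i$ have $H_Z^j=0$ for $j<2n$. By Mayer–Vietoris and induction on the number of sets, the same vanishing holds for their union, and $H_Z^{2n}(\bigcup V_i)$ injects into $\bigoplus H_Z^{2n}(V_i)$.

Put $V=U_-\cup\bigcup_IU_I$. Then $U_+\cap V=\bigcup_I(U_+\cap U_I)$, so $u$ vanishes on $U_+\cap V$ by Steps 2 and 3. Mayer–Vietoris now gives $v\in H_Z^{2n}(U_+\cup V)$ that restricts to $u$ on $U_+$ and to $0$ on $V$.

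**Step 5: evaluation.** The set $E=\iota^{-1}(Z)$ consists of the $n+1$ multisets supported on the poles $(0,\pm1)$. By excision, $\iota^*v\in H^{2n}(M,M\setminus E)$ is a sum of local contributions from these points.

- If all $n$ points are at the south pole, the image lies in $U_-$, and the contribution is zero.
- If both poles occur, the image lies in some $U_I$, and the contribution is zero.
- If all $n$ points are at the north pole, the image lies in $U_+$. Near this point, $M$ is parametrized by monic polynomials $Q$ near $\zeta^n$, and $c\circ\iota=(Q-\zeta^n)(\zeta-1)^{K-n}\bmod\zeta^n$. This is a local homeomorphism, so the contribution is a generator.

Since $M$ is a closed, connected, oriented $2n$-manifold, $\iota^*v$ has nonzero image in $H^{2n}(M)$. So the image of $v$ in $H^{2n}(\Omega)$ has nonzero pullback, and $\iota$ is not null-homotopic in $\Omega$. ∎

## Appendix B: Proof of Lemma 2 – Partial Agreement

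For $w\in M$, define $\mathcal N_w(t,r)\subset X_K(\mathbb R^3)$ as follows. A multiset $B$ belongs to it if every submultiset of $F(w)$ that can be matched into $F'(w)$ within distance $t$ can also be matched into $B$ within distance $r$. The set grows as $t$ decreases or $r$ increases. For $t\le r$, it contains $F(w)$ and $F'(w)$.

**Moving the base point.** If $d_B(F(w),F(w'))\le\gamma$ and $d_B(F'(w),F'(w'))\le\gamma$, composing matchings gives

$$\mathcal N_w(t,r)\subset\mathcal N_{w'}(t-2\gamma,r+\gamma).\tag{1}$$

**Filling.** For $0\le t\le r$, there is a contractible set $\mathcal C$ with

$$\mathcal N_w(t,r)\subset\mathcal C\subset\mathcal N_w(t,2Kr).\tag{2}$$

To see this, take the closed cubes of radius $r$ around the points of $F(w)$. Whenever two regions meet, replace them by their bounding cuboid. This ends with disjoint cuboids $Q_i$, each of diameter at most $2Kr$. Let $m_i$ be the largest size of a matching of $F(w)\cap Q_i$ into $F'(w)$ within distance $t$, and set

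$$\mathcal C=\{B:|B\cap Q_i|\ge m_i\text{ for all }i\}.$$

Since $t\le r$, the partners in the $i$th matching lie in $Q_i$. The matchings therefore combine into one, which proves the first inclusion. Any submultiset that can be matched into $F'(w)$ within $t$ has at most $m_i$ points in $Q_i$, which proves the second.

By Tietze's theorem, some continuous $g:\mathbb R^3\to\mathbb R^3$ sends each $Q_i$ to its center $q_i$. The straight-line homotopy from the identity to $g$ preserves each $Q_i$. It deforms $\mathcal C$, within itself, into the set of multisets containing $\sum_im_i[q_i]$. That subset of $\mathcal C$ is contracted by shrinking the remaining points to the origin. This proves (2).

**Induction over simplices.** Put $\gamma=\tau/(4(2n+1))$. Triangulate $M$ so finely that $F$ and $F'$ vary by at most $\gamma$ on each simplex. For $-1\le j\le2n$, set

$$t_j=2\tau-4(j+1)\gamma,\qquad r_j=2\tau(5K)^{j+1}.$$

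We build a homotopy $\Gamma$ from $F$ to $F'$ such that $\Gamma(w,\cdot)$ takes values in $\mathcal N_w(t_j,r_j)$ whenever $w$ lies in the $j$-skeleton.

Let $\Delta$ be a $j$-simplex, and fix $w_0\in\Delta$. On the boundary of $\Delta\times[0,1]$, the map $\Gamma$ is already defined, and its values over $w$ lie in $\mathcal N_w(t_{j-1},r_{j-1})$. By (1), they all lie in $\mathcal N_{w_0}(t_{j-1}-2\gamma,r_{j-1}+\gamma)$. Extend $\Gamma$ over $\Delta\times[0,1]$ using (2). By (1) again, its values over $w$ lie in

$$\mathcal N_w\big(t_j,\ 2K(r_{j-1}+\gamma)+\gamma\big)\subset\mathcal N_w(t_j,r_j),$$

where we used $\gamma\le r_{j-1}$.

Finally, $t_{2n}=\tau$. Every value of $\Gamma$ over $w$ thus has at least $s$ points within $r_{2n}$ of points of $F(w)$. By the hypothesis on norms, these points are nonzero. ∎

## Appendix C: Proofs of Lemmas 3 and 4 – The Hard Instance

**Proof of Lemma 3.** We define a measure $\mu(w)$ of mass $k$ that varies continuously, and then round it. For measures of equal mass, let $W_\infty$ be the least maximal Euclidean displacement of a coupling. By Hall's theorem, $d_B\le W_\infty$ on multisets.

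For $-1\le t\le0$, let

$$\mu(A,t)=S(A,t)=(r+(R-r)|t|)\cdot(A+b[e]).$$

For $0\le t\le\pi$, work on the sphere of radius $r$. Use polar coordinates $(\theta,\varphi)$, with $\theta$ the angle from $e$. Let $\lambda_t$ be the uniform probability measure on the circle $\theta=t$, and write $r\cdot A=\{(\theta_j,\varphi_j)\}$. Define

$$\mu(A,t)=b\lambda_t+\sum_{\theta_j\ge t}\delta_{(\theta_j,\varphi_j)}+\sum_{\theta_j<t}\Big(\frac{\theta_j}{t}\,\delta_{(t,\varphi_j)}+\Big(1-\frac{\theta_j}{t}\Big)\lambda_t\Big).$$

In the last sum, $\varphi_j$ is undefined only when its coefficient is zero. The two definitions agree at $t=0$. At $t=\pi$, all mass is at $-re$, so $\mu$ is defined on $W$.

*Continuity in $W_\infty$.* This is clear on $t\le0$. Let $(A^i,t^i)\to(A,t)$ with all $t^i\ge0$, and label the points so that each converges. Points with $\theta_j>t$ eventually contribute unit atoms that converge. Remove these contributions, leaving measures $\nu^i$ and $\nu$.

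The support of $\nu^i$ is within $o(1)$ of the circle $\theta=t$. If $t\in\{0,\pi\}$, this circle is a point and we are done. Otherwise, project $\nu^i$ onto the circle. The projections converge weakly to $\nu$, term by term.

Cut the circle at a point that is not an atom of $\nu$. Since $\nu\ge b\lambda_t$, the quantile function of $\nu$ is continuous and spans the whole cut circle. The quantile functions of the projections are monotone and converge to it pointwise, hence uniformly. Coupling by quantiles gives $W_\infty(\nu^i,\nu)\to0$.

*Rounding.* For $0<t<\pi$, the part of $\mu(A,t)$ on the circle $\theta=t$ has integer mass. Starting at $\varphi=0$, divide it into consecutive pieces of unit mass, splitting atoms if necessary. Replace each piece by a point at its median. Together with the atoms off the circle, these points form $S(A,t)$. At $t=\pi$, let $S=k[-re]$.

Because $\mu\ge b\lambda_t$, half a unit of mass spans an angle of at most $\pi/b$. Hence $W_\infty(S(w),\mu(w))\le\pi r/b$, and

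$$d_B(S(w),S(w'))\le 2\pi r/b+W_\infty(\mu(w),\mu(w')).$$

As $2\pi<6.5$, uniform continuity of $\mu$ on the compact set $W$ gives (c). Properties (a) and (b) hold by construction. ∎

**Proof of Lemma 4.** Let $D=4n+1$, and tile $\mathbb R^D$ by unit cubes. For each cube $Q$, choose $w_Q\in W$ such that $\Lambda w_Q$ is nearest to the center of $Q$. For $x\in Q$, define

$$f(x)=\min\{1,\operatorname{dist}(x,\partial Q)/\kappa\}\cdot S(w_Q).$$

This map is Lipschitz, since $S$ is bounded and $f=k[0]$ on the boundary of every cube.

Each coordinate of $y+G$ modulo $1$ has density bounded in terms of $\sigma$ alone. So for small $\kappa$ and every $y$, the scalar factor equals $1$ at $y+G$ with probability at least $1-\eta/2$. Choose $T$ with $\mathbb P[\|G\|_2>T]\le\eta/2$.

With probability at least $1-\eta$, we then have $f(\Lambda w+\delta+G)=S(w_Q)$ for a cube whose center is within $\epsilon+T+\sqrt D$ of $\Lambda w$. By the choice of $w_Q$,

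$$\|w_Q-w\|_2\le2(\epsilon+T+\sqrt D)/\Lambda,$$

which is at most $\gamma$ for large $\Lambda$. ∎

## Appendix D: Proof of Corollary 2 – Learned Reductions

For $q\in\mathbb R^3$, let $\beta(q)$ be the square with center $(q_1,q_2)$ and side $\exp(q_3)$. Let $\Pi$ send a box to its center together with half the logarithm of its area. Then $\Pi\circ\beta$ is the identity. We apply both maps to multisets pointwise.

Use Lemma 3 with $b=k-n$ and $r=R=3/2$. Let $f_0$ be the map of Lemma 4, for a value $\gamma\le\gamma_0$ chosen below. Put $f=\beta\circ f_0$, with ground truth $\beta(S(w))$ at $\Lambda w$. On the sphere of radius $3/2$, we have $1-\mathrm{IoU}(\beta(q),\beta(q'))=O(\|q-q'\|_\infty)$. So property 1 holds at every scene, by Lemma 3(c).

The map

$$H(w)=\Pi\big(\mathrm{dec}(\operatorname{med}\mathrm{enc}(f(\Lambda w+G)))\big)$$

is continuous. Since $S$ is continuous near the base and $\eta<1/2$, the median converges to $\mathrm{enc}(\beta(S(w)))$ as $\gamma\to0$, uniformly on the base. The decoding of this limit contains $\beta(S(w))$.

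Fix $\tau>0$ with $4\tau(10n)^{2n+1}\le3/2$. For small enough $\gamma$, we get $\mathrm{TP}_\tau(H(w),S(w))=k>K-n$ throughout the base. By Proposition 1, some scene has $n$ output boxes of area $1$ centered at the origin.

Suppose such a box had IoU at least $1/2$ with $\beta(q)$. The two areas would be within a factor of $2$, so $|q_3|\le\frac12\ln2$. The square would also cover at least half of the box, and would therefore contain the origin. This gives $|q_1|,|q_2|\le1/\sqrt2$, and so $\|q\|_2^2<1.2$. But every true square has $\|q\|_2^2=9/4$. ∎

## Appendix E: Proof of Theorem 3 – Recall of the Two Channels

Fix $x\in\mathcal U_f$ and a center $S$. It remains a center in a neighborhood of $x$, and we work in that neighborhood. Join two points of $S$ when they are within $8\rho$. Call a connected component of this graph a *cluster*, and call it *small* if it has at most $L$ points.

**The sparse channel.** The function $g_x$ is $1$-Lipschitz, and

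$$|g_x(q)-\operatorname{dist}(q,S)|\le\rho.\tag{3}$$

When $d_B(Y,S)\le\rho$, the segments between matched points lie in $\{g_x\le2\rho\}$. Hence $\operatorname{med}|Y\cap C|=|S\cap C|$ for each component $C$. The channel therefore outputs exactly one box for each $s\in S$, namely

$$\pi_x(s)=\frac1\rho\int_{2\rho}^{3\rho}\min C_x(s,t)\,dt.$$

Here $C_x(s,t)$ is the component of $\{g_x\le t\}$ containing $s$, which is defined for $t\ge\rho$.

As $x'\to x$, the $1$-Lipschitz functions $g_{x'}$ converge to $g_x$ pointwise. They therefore converge uniformly on the closed $5\rho$-neighborhood of $S$. If they differ there by at most $\gamma\le\rho$, then for $2\rho\le t\le3\rho$,

$$C_x(s,t-\gamma)\subset C_{x'}(s,t)\subset C_x(s,t+\gamma).$$

Each coordinate of $\min C_x(s,t)$ is monotone and bounded for $t\in[\rho,4\rho]$. Integrating gives $\pi_{x'}(s)\to\pi_x(s)$, so the channel is continuous.

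By (3), $C_x(s,3\rho)$ lies in the union of the cubes of radius $4\rho$ around the cluster of $s$. For a small cluster, this union has diameter at most $8\rho L\le\tau$, and so $\|\pi_x(s)-s\|_\infty\le\tau$. If $\tau\ge8k\rho$, all clusters are small, which proves the last claim of the theorem.

**The dense channel.** Call $v$ *active* if $c_v>L/2$. More than $L/2$ points of $S$ then lie within $4\tau+\rho$ of $v$. Each point is this close to at most $9^d$ grid vertices, so at most $N$ vertices are active.

If $J\le N$, the channel is constant, and the claimed bound is vacuous for large $C_d$. Assume $J>N$. Since $\sum_vy_v\le J-N$, the channel needs only $\sum_v\lceil y_v\rceil\le J$ boxes.

Up to boxes at the origin, its output consists of the points

$$\min\{1,\max\{0,y_v-i\}\}\,v\qquad(v\in\tau\mathbb Z^d,\ i=0,1,\dots).$$

Each is continuous in $x$, and locally only finitely many are nonzero. So this channel is continuous too.

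The functions $\phi_v$ sum to $1$, are $(d/\tau)$-Lipschitz, and vanish beyond distance $\tau$ from $v$. Put $\alpha_v=\sum_{s\in S}\phi_v(s)$. Then $|a_v-\alpha_v|$ is at most $d\rho/\tau$ times the number of points of $S$ within $\tau+\rho$ of $v$. Consequently,

$$\Delta:=\sum_v|a_v-\alpha_v|\le d\,3^dk\rho/\tau.$$

**Counting true positives.** The bipartite matching polytope is integral, so it suffices to exhibit a fractional matching.

*Case $\lambda<1$.* Here $\sum_vy_v=J-N$. Let each $s\in S$ send mass $\phi_v(s)$ to the boxes at $v$, and discard any excess over their capacity $\lfloor y_v\rfloor$. Since $y_v\le a_v$, the matched mass is

$$\sum_v\min\{\alpha_v,\lfloor y_v\rfloor\}\ge\sum_vy_v-N-\Delta=J-2N-\Delta.$$

*Case $\lambda=1$.* Match the small clusters to the sparse channel. Let each remaining point $s$ send mass $\phi_v(s)$ to $v$.

The cluster of such a point has at least $L$ points within $8\rho L\le\tau$ of $s$. If $\phi_v(s)>0$, these points are within $2\tau$ of $v$, so $c_v\ge L$ and $y_v=a_v$. Thus every vertex that receives mass is active, receives at most $\alpha_v$, and has capacity $\lfloor a_v\rfloor$. The total excess is at most $N+\Delta$, so the matched mass is at least $k-N-\Delta$.

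In both cases, $\mathrm{TP}_\tau(h(x),S)\ge\min\{k,J\}-2N-\Delta$. Finally, $L\ge\tau/(16\rho)$, so the theorem holds with $C_d=64\cdot9^d+d\,3^d$. ∎
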